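# The Cost of Restoring Parallel-Correctness for Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query is parallel-correct under a distribution policy if evaluating it at every server and taking the union gives the right answer. We ask how much communication is needed when this fails, allowing arbitrary local computation, aggregation and interaction. We introduce a combinatorial quantity, the *defect*, which is zero exactly when the query is parallel-correct. For a fixed conjunctive query and a fixed number of servers, the deterministic communication complexity under every finite policy, with arbitrary replication, equals the defect up to a factor $O(\log^2N)$. Here $N$ is the number of facts the policy places. The upper bound is attained by broadcasting selected facts in $O(\log N)$ rounds and then evaluating the original query locally. Without replication, the characterization extends to randomized protocols. For policies that route facts by the buckets of their values, with boundedly many sufficiently large buckets, a minimum-cut formula gives the deterministic complexity up to a subpolynomial factor.

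## 1 Introduction

Moving data between servers is a main cost of distributed query processing. Work on the massively parallel model asks how to reshuffle data for a given query, with the Hypercube algorithm as its central tool [1, 4, 17]. Often, however, the data has already been partitioned and replicated for some other purpose. The question is then how much of it must move again.

Ameloot, Geck, Ketsman, Neven and Schwentick [3] determined when none of it has to move. They call a query *parallel-correct* under a distribution policy if the union of its local results always equals its global result. For conjunctive queries (CQs), this holds exactly when the facts of every minimal valuation meet at some node. Later work treats negation [9] and bag semantics [15]. The criterion does not distinguish a policy that can be repaired with one fact from a policy that requires a full reshuffle. It also fixes the evaluation strategy. The conclusion of [3] proposes allowing other local queries and other aggregators than union.

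In this paper, we allow any communication protocol and determine its optimal cost. We define the *defect* $\mu$ of a query under a policy. Roughly, it is the largest number of minimal valuations that fail to meet and cannot be completed from one another's local parts. For a fixed CQ, a fixed number of nodes, and any policy placing $N$ facts, we prove that the optimal deterministic cost in bits satisfies
$$\Omega(\mu)\;\le\;\mathrm{cc}(Q,P)\;\le\;O(\mu\log^2N).$$
Self-joins, projections and replication are unrestricted. Our protocol broadcasts $O(\mu\log N)$ facts in $O(\log N)$ rounds, after which every node evaluates the original query. So other local queries and aggregators save at most a polylogarithmic factor over restoring parallel-correctness. As usual in communication complexity, local computation is not charged.

The lower bound also holds for randomized protocols if the policy does not replicate. For CQs without self-joins, the deterministic characterization extends to instances with keys, cardinality bounds and degree bounds. Some restriction on the network is necessary: with $\Theta(\log N)$ nodes, a counting aggregator can beat the defect by an almost linear factor.

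We then consider policies that route a fact by the buckets of its values, as hash and range partitioning on an attribute do. With boundedly many large buckets and any number of nodes, a minimum cut in the query determines the deterministic complexity up to a subpolynomial factor. If all buckets have size $n$, the cost is either $O(1)$ or lies between $n^{d-o(1)}$ and $O(n^d)$ for an integer $d$. This gives a quantitative form of parallel-correctness transfer.

The closest earlier bounds we know are those of Langberg, Li, Mani Jayaraman and Rudra [18]. They treat general network topologies, store each relation at one node, and prove lower bounds for worst-case assignments. Our bounds concern each given policy, including policies with overlapping data.

Several ingredients come from elsewhere. For two parties and one output bit, bounds of the form "parameter times $\log^2$" go back to Yannakakis [24] and to Grolmusz and Tardos [12]. They also appear in the disambiguation of partial concept classes [2]. We need to handle many parties with overlapping inputs, and many answers at once. For this we combine a leave-one-out argument as in [8], a weighted version of the shattering bound of [14], and the "announce or exclude" step of the container method [16]. Our lower bounds rest on known bounds for set disjointness [13, 20, 22]. The cut formula extends the use of Ruzsa–Szemerédi graphs [21] for triangle detection [7], and builds on a construction of Vrana and Christandl [23].

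**Outline.** Section 2 gives the definitions. Section 3 introduces the defect and proves the lower bounds. Section 4 gives the protocol and the main theorem. Section 5 treats bucketed policies and transfer. We conclude in Section 6. One lemma is proved in the appendix.

## 2 Definitions

**Queries and instances.** An *instance* is a finite set of facts. A *query* $Q$ maps instances to instances. It is *monotone* if $I\subseteq I'$ implies $Q(I)\subseteq Q(I')$. All queries in this paper are monotone.

**Conjunctive queries.** A CQ has the form $\mathit{head}\leftarrow A_1,\dots,A_k$. It contains no constants, and every head variable occurs in $\mathit{body}=\{A_1,\dots,A_k\}$. A *valuation* $V$ maps variables to data values, and $Q(I)=\{V(\mathit{head}):V(\mathit{body})\subseteq I\}$.

A valuation is *minimal* if no valuation derives the same head fact from a proper subset of its body facts. A CQ is *minimal* if no equivalent CQ has fewer atoms. Every injective valuation of a minimal CQ is minimal [3, Lemma 3.6].

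**Networks and policies.** The nodes are $1,\dots,p$. A *distribution policy* $P$ maps each fact $f$ to a set $P(f)$ of nodes. We assume throughout that $\mathit{facts}(P)=\{f:P(f)\ne\emptyset\}$ has finite size $N\ge2$, and we consider only instances $I\subseteq\mathit{facts}(P)$.

The *chunk* of node $\kappa$ is $I|\kappa=\{f\in I:\kappa\in P(f)\}$. A set $B$ of facts *meets* if $B|\kappa=B$ for some $\kappa$. The policy *does not replicate* if $|P(f)|\le1$ for all $f$. A query is *parallel-correct* under $P$ if $Q(I)=\bigcup_\kappa Q(I|\kappa)$ for all $I$.

A *witness* is a pair $w=(B_w,a_w)$ in which $B_w\subseteq\mathit{facts}(P)$ is inclusion-minimal with $a_w\in Q(B_w)$. For a CQ, the witnesses are the pairs $(V(\mathit{body}),V(\mathit{head}))$ given by minimal valuations over $\mathit{facts}(P)$. We write $w|\kappa$ for $B_w|\kappa$.

**Protocols.** All nodes know $Q$ and $P$, and node $\kappa$ knows $I|\kappa$. In each *round*, one node broadcasts a self-delimiting message. The earlier messages determine who speaks. At the end, every node outputs a set of facts, computed from its chunk and the messages. The union of the outputs must be $Q(I)$.

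The *cost* is the worst-case total number of bits broadcast, and $\mathrm{cc}(Q,P)$ is the least cost of a deterministic protocol. We write $\mathrm{rcc}(Q,P)$ for the least cost with public coins and error probability at most $1/3$. Evaluating arbitrary local queries and collecting their results for an arbitrary aggregator is a special case.

**Disjointness.** Strings $z_1,\dots,z_p\in\{0,1\}^t$ *intersect* if some position is $1$ in all of them. We use the following bounds on the number of bits that $p\ge2$ players must broadcast to decide this.

- **(D1)** If player $\kappa$ sees all strings except $z_\kappa$, deterministic protocols need $\Omega(t/4^p)$ bits [20] and randomized protocols need $\Omega(\sqrt t/(p2^p))$ bits [22].
- **(D2)** If player $\kappa$ sees only $z_\kappa$, randomized protocols need $\Omega(t/p)$ bits. This holds even under the promise that the strings either intersect or have no position that is $1$ in two of them [13].

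## 3 The Defect

A witness that does not meet is an obstacle to parallel-correctness. Counting such witnesses overestimates the cost, since one broadcast fact may complete many of them. We therefore count witnesses that cannot help one another.

**Definition 3.1.** A sequence $w_1,\dots,w_t$ of witnesses, with repetitions allowed, is *fooling* if the following holds.

- **(F)** For all nodes $\kappa_1,\dots,\kappa_t$, none of $a_{w_1},\dots,a_{w_t}$ belongs to $Q(w_1|\kappa_1\cup\dots\cup w_t|\kappa_t)$.

The *defect* $\mu=\mu(Q,P)$ is the largest length of a fooling sequence.

By monotonicity, subsequences of fooling sequences are fooling.

**Lemma 3.2.** $Q$ is parallel-correct under $P$ if and only if $\mu=0$. Moreover, $\mu\le pN$.

*Proof.* By minimality, a single witness is fooling exactly when it does not meet. The first claim is thus the criterion of [3, Lemma 3.4]: if all witnesses meet, every answer is derived locally, and if $w$ does not meet, $a_w$ is lost on the instance $B_w$.

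For the second claim, take a fooling sequence of length $t$ and let $X$ be one of the unions in (F). Then $X$ contains no $B_{w_i}$. So for every $i$, some node $\kappa$ has $w_i|\kappa\not\subseteq X$. Hence at most $(p-1)^t$ choices of nodes give the union $X$. It follows that $p^t\le2^N(p-1)^t$, and therefore $t\le pN$. ∎

**Example 3.3.** Let $R$ and $S$ be unary relations over $n$ values, with $R$ stored at node 1 and $S$ at node 2. Consider
$$H()\leftarrow R(x),S(x),\qquad H(x,y)\leftarrow R(x),S(y),\qquad H(x)\leftarrow R(x),S(y).$$
No witness of any of these queries meets. For the first two, a sequence is fooling exactly when its bodies are pairwise disjoint, so $\mu=n$. For the third, the $S$-fact of any witness completes every other witness, so $\mu=1$.

Bounding the defect has the same complexity as testing parallel-correctness.

> **DEFECT**
> **Input:** A CQ $Q$, an explicitly listed policy $P$, and a number $t$.
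> **Question:** Is $\mu(Q,P)\le t$?

**Proposition 3.4.** DEFECT is $\Pi_2^P$-complete.

*Proof.* The case $t=0$ is $\Pi_2^P$-hard by [3, Theorem 3.8]. For membership, we may assume $t<pN$. Then $\mu>t$ if and only if some $t+1$ valuations over $\mathit{facts}(P)$ satisfy (F). Their minimality need not be tested, because shrinking their bodies preserves (F). A violation of (F) is certified by $t+1$ nodes and one further valuation. So $\mu>t$ is a $\Sigma_2^P$ property. ∎

We now show that the defect limits every protocol.

**Lemma 3.5.** Let $Q$ be monotone.

(a) $\mathrm{cc}(Q,P)+p=\Omega(\mu/4^p)$ and $\mathrm{rcc}(Q,P)+p=\Omega(\sqrt\mu/(p2^p))$. If $\mu\ge1$, then $\mathrm{cc}(Q,P)\ge1$.

(b) If $P$ does not replicate, then $\mathrm{rcc}(Q,P)+p=\Omega(\mu/p)$.

(c) Let $Q$ be a CQ with $k$ body atoms. Suppose that $V_1,\dots,V_t$ form a fooling sequence and that, for each body atom $A$, the set $P(V_i(A))$ does not depend on $i$. Then $\mathrm{cc}(Q,P)=\Omega_k(t)$, regardless of $p$.

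*Proof.* (a) Let $w_1,\dots,w_\mu$ be fooling. Given $z_1,\dots,z_p\in\{0,1\}^\mu$, put
$$I=\bigcup_i\{f\in B_{w_i}: z_{\kappa,i}=1\text{ for all }\kappa\notin P(f)\}.$$
The chunk $I|\kappa$ does not depend on $z_\kappa$. So the players of (D1) can simulate any protocol on $I$.

If the strings intersect at $i$, then $B_{w_i}\subseteq I$ and $a_{w_i}\in Q(I)$. Otherwise, choose $\kappa_i$ with $z_{\kappa_i,i}=0$ for every $i$. Then $I\subseteq\bigcup_iw_i|\kappa_i$, and by (F) no $a_{w_j}$ is in $Q(I)$. Each player finally sends one bit saying whether its node outputs some $a_{w_j}$. Both bounds now follow from (D1).

If nothing is communicated, a node $\kappa$ that outputs $a_{w_1}$ on the instance $B_{w_1}$ also outputs it on the instance $w_1|\kappa$, where it is wrong. This gives the last claim.

(b) Let $I$ be the union of all $w_i|\kappa$ with $z_{\kappa,i}=1$. Without replication, $I|\kappa$ depends only on $z_\kappa$. If the strings intersect, some $a_{w_i}$ is an answer. If no position is $1$ twice, $I$ is contained in a union from (F), so none is. Apply (D2).

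(c) Call two nodes equivalent if they belong to the same sets $P(V_1(A))$. There are at most $2^k$ classes. Equivalent nodes have equal chunks on every $I\subseteq\bigcup_iV_i(\mathit{body})$. Let one node simulate each class, and apply (a) to these nodes and facts. ∎

## 4 Restoring Parallel-Correctness

The defect is defined by one particular obstruction. We show that, up to logarithmic factors, there is no other.

**Theorem 4.1.** Let $Q$ be a monotone query with at most $M$ witnesses under $P$, where $M\ge2$. There is a deterministic protocol with $O(p^2\log M)$ rounds and cost $O(p^2\mu\log^2M)$ after which all nodes know a set $J\subseteq I$ satisfying
$$Q(I)=\bigcup_\kappa Q(I|\kappa\cup J).$$
The set $J$ is a union of $O(p^2\mu\log M)$ sets of the form $w|\kappa$. All constants are absolute.

If $\mu=0$, we take $J=\emptyset$. So assume $\mu\ge1$, which implies $p\ge2$.

The proof has two parts. First, we show that local parts of $O(p\mu)$ random witnesses complete a constant fraction of all witnesses, except with exponentially small probability. These random parts need not be present in $I$. Second, the nodes replace them one at a time by parts that are present. When a node cannot do so, it has shown that many witnesses are absent.

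Fix a nonempty set $L$ of witnesses. Let $J\subseteq\mathit{facts}(P)$, and let $F=(w_1,\dots,w_j)$ be a sequence of witnesses. A witness $v$ is *resolved by* $(J,F)$ if there are nodes $\kappa,\kappa_1,\dots,\kappa_j$ with
$$a_v\in Q(J\cup v|\kappa\cup w_1|\kappa_1\cup\dots\cup w_j|\kappa_j).\tag{1}$$
Let $\rho(J,F)$ be the fraction of $L$ that is resolved, and put
$$g(J,F)=e^{-32\mu\rho(J,F)}.$$
The function $g$ is symmetric in the entries of $F$, and it does not increase when $J$ or $F$ grows. We omit $F$ when it is empty.

**Lemma 4.2.** Let $\ell=16p\mu$. There are nodes $\kappa_1\le\dots\le\kappa_\ell$ such that, for independent uniform $w_1,\dots,w_\ell\in L$,
$$\mathbb E\,g(w_1|\kappa_1\cup\dots\cup w_\ell|\kappa_\ell)\le e^{-5\mu}.$$

*Proof.* Let $F_j=(w_1,\dots,w_j)$ have independent uniform entries from $L$, and put $b_j=\mathbb E\,g(\emptyset,F_j)$. We first prove
$$b_j\le4^\mu2^{-j}+4e^{-8\mu}.\tag{2}$$
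This is trivial for $j\le2\mu$. For the step from $j\ge2\mu$ to $j+1$, call an entry of $F_{j+1}$ *free* if it is not resolved by $(\emptyset,F')$, where $F'$ consists of the other $j$ entries. The free entries form a fooling sequence, so there are at most $\mu$ of them. By symmetry,
$$\mathbb E\big[g(\emptyset,F_{j+1})\,\mathbf 1[\text{entry }j+1\text{ is free}]\big]\le\frac{\mu}{j+1}\,b_{j+1}\le\frac{b_{j+1}}2.$$
Given $F_j$, the last entry fails to be free with probability $\rho(\emptyset,F_j)$. Since $g(\emptyset,F_{j+1})\le g(\emptyset,F_j)$, we obtain
$$\frac{b_{j+1}}2\le\mathbb E\big[g(\emptyset,F_j)\,\rho(\emptyset,F_j)\big]\le\frac{b_j}4+e^{-8\mu}.$$
The last inequality follows by separating the cases $\rho\le1/4$ and $\rho>1/4$. This proves (2).

In (1), each $v$ may choose its own nodes for the entries of $F$. We next pass to a single random choice. Fix $J$, $F$ and a witness $w$, and let $Fw$ denote $F$ with $w$ appended. A witness is resolved by $(J,Fw)$ exactly if it is resolved by $(J\cup w|\kappa,F)$ for some $\kappa$. Hence
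$$\rho(J,Fw)-\rho(J,F)\le\sum_\kappa\big(\rho(J\cup w|\kappa,F)-\rho(J,F)\big).$$
With $x_\kappa=g(J\cup w|\kappa,F)/g(J,F)\in(0,1]$, this says $\prod_\kappa x_\kappa\le g(J,Fw)/g(J,F)$. Using $\sum_\kappa x_\kappa\le p-1+\prod_\kappa x_\kappa$, we get
$$\frac1p\sum_\kappa g(J\cup w|\kappa,F)\le\Big(1-\frac1p\Big)g(J,F)+\frac1p\,g(J,Fw).\tag{3}$$

Now choose $\kappa_1,\dots,\kappa_\ell$ independently and uniformly, and apply (3) once for each $i$. Each application removes $w_i|\kappa_i$ from the first argument and appends $w_i$ to the second with probability $1/p$. Let $Y$ be binomial with parameters $\ell$ and $1/p$. By (2),
$$\mathbb E\,g\Big(\bigcup_iw_i|\kappa_i\Big)\le\mathbb E\,b_Y\le4^\mu\Big(1-\frac1{2p}\Big)^{\ell}+4e^{-8\mu}\le(4^\mu+4)e^{-8\mu}\le e^{-5\mu}.$$
Some fixed choice of nodes attains this bound. Sorting the nodes does not change the expectation. ∎

*Proof of Theorem 4.1.* The nodes maintain a common set $L$, which initially contains all witnesses. They repeat the following *phase* until $L$ is empty.

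Take $\kappa_1,\dots,\kappa_\ell$ from Lemma 4.2 for the current $L$. Let $\Phi_i(w_1,\dots,w_i)$ be the expectation in that lemma with the first $i$ witnesses fixed. Suppose $w_1,\dots,w_{i-1}$ have been announced. Call $w\in L$ *good* if
$$\Phi_i(w_1,\dots,w_{i-1},w)\le e^{1/(4p)}\,\Phi_{i-1}(w_1,\dots,w_{i-1}).$$
Every node can compute the good witnesses. By Markov's inequality, they form a fraction at least $1-e^{-1/(4p)}\ge1/(8p)$ of $L$. Node $\kappa_i$ looks for a good $w$ with $w|\kappa_i\subseteq I$, which it can test on its chunk. If it finds one, it announces it as $w_i$. The phase ends in one of two ways.

1. Node $\kappa_i$ finds none and says so. Then no good witness has its body in $I$. All good witnesses are removed from $L$.
2. All $\ell$ witnesses are announced. Then $J'=\bigcup_iw_i|\kappa_i$ is a subset of $I$, and $g(J')\le e^{\ell/(4p)}e^{-5\mu}=e^{-\mu}$. Thus $\rho(J')\ge1/32$. All witnesses resolved by $J'$ are removed from $L$.

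Each phase removes a fraction at least $1/(16p)$ of $L$, so there are $O(p\log M)$ phases. Since the $\kappa_i$ are sorted, a phase takes at most $p$ rounds. It contains at most $16p\mu$ announcements of $\lceil\log_2(M+1)\rceil$ bits each. This gives the stated bounds.

Let $J$ be the union of all sets $J'$. Since $J\subseteq I$, monotonicity gives $Q(I|\kappa\cup J)\subseteq Q(I)$. Conversely, every $a\in Q(I)$ has a witness $v$ with $a_v=a$ and $B_v\subseteq I$. This witness cannot have been removed in case 1. It was therefore resolved by some $J'$, and so $a\in Q(J'\cup v|\kappa)\subseteq Q(J\cup I|\kappa)$ for some $\kappa$. ∎

A CQ with $k$ body atoms has at most $N^k$ witnesses, each with at most $k$ body facts. Combining Theorem 4.1 with Lemma 3.5 gives the main result.

**Theorem 4.3.** Fix a CQ $Q$ and a number $p$ of nodes. For every policy $P$ placing $N$ facts,
$$\Omega(\mu(Q,P))\le\mathrm{cc}(Q,P)\le O(\mu(Q,P)\log^2N).$$
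The upper bound is attained by broadcasting $O(\mu\log N)$ facts in $O(\log N)$ rounds and evaluating $Q$ locally. Moreover, $\mathrm{rcc}(Q,P)+1$ is $\Omega(\mu)$ if $P$ does not replicate, and $\Omega(\sqrt\mu)$ in general.

The same bounds on cost hold for every monotone query with $N^{O(1)}$ witnesses, such as a union of CQs with inequalities.

The upper bound is polynomial in $p$, whereas Lemma 3.5(a) loses an exponential factor. Such a loss is unavoidable.

**Example 4.4.** Let $Q$ be $H()\leftarrow R(x),S(x)$, and let $p$ be even. The data values are the sets of $p/2$ nodes. Store $R(a)$ at the nodes in $a$, and $S(a)$ at the nodes outside $a$. These two facts never meet. Listing every witness once gives a fooling sequence, so $\mu\ge\binom p{p/2}=N/2$.

For $a\ne b$, however, $R(a)$ and $S(b)$ do meet. Assign every fact, and every such pair, to one node that holds it. Each node broadcasts how many of its assigned $R$-facts, $S$-facts and pairs are present. All nodes then know
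$$|R\cap S|=|R|\cdot|S|-|\{(a,b)\in R\times S:a\ne b\}|.$$
This takes $O(p^2)=O(\log^2N)$ bits.

Finally, we allow prior knowledge about the instance. Let $\mathcal C$ be a nonempty class of instances that is closed under subsets. Define $\mathrm{cc}_{\mathcal C}$ by requiring correctness only on $\mathcal C$. Define $\mu_{\mathcal C}$ by requiring in addition that all unions in (F) lie in $\mathcal C$.

Call $\mathcal C$ *relation-wise* if an instance belongs to $\mathcal C$ whenever each of its relations, taken alone, does. Functional dependencies, cardinality bounds and degree bounds on individual relations define such classes.

**Proposition 4.5.** Theorem 4.1 holds on $\mathcal C$ with $\mu_{\mathcal C}$ in place of $\mu$. If $Q$ is a CQ with $k$ body atoms and no self-joins, and $\mathcal C$ is relation-wise, then $\mathrm{cc}_{\mathcal C}(Q,P)+p=\Omega(\mu_{\mathcal C}/(p^k4^p))$.

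*Proof.* If $\mu_{\mathcal C}=0$, every witness with body in $\mathcal C$ meets, and $J=\emptyset$ suffices. Otherwise, also call $v$ resolved when, for some choice of nodes, the argument of $Q$ in (1) lies outside $\mathcal C$. This condition is monotone. The free entries now form a fooling sequence whose unions lie in $\mathcal C$, so the proof of Lemma 4.2 applies with $\mu_{\mathcal C}$. In the correctness argument, $J'\cup v|\kappa$ is a subset of $I\in\mathcal C$, so the new case does not arise.

For the lower bound, take a sequence attaining $\mu_{\mathcal C}$. For each entry and each relation $R$ of the body, choose a node that holds the entry's $R$-fact. At least $\mu_{\mathcal C}/p^k$ entries make the same choices $\kappa_R$. Their $R$-facts lie in the union from (F) in which every node is $\kappa_R$, and this union is in $\mathcal C$. As $\mathcal C$ is relation-wise, the union of their bodies is in $\mathcal C$. The reduction of Lemma 3.5(a) for this subsequence uses only subsets of that union. ∎

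## 5 Bucketed Distribution Policies

For many common policies, the cost can be read off the query. A policy is *bucketed* if there is a finite set $D$ of values, partitioned into $b$ *buckets*, such that:

- only facts over $D$ are placed, and
- $P(R(a_1,\dots,a_m))$ depends only on $R$ and on the buckets of $a_1,\dots,a_m$.

This covers hash or range partitioning on an attribute, and arbitrary replication of whole relations. It also covers Hypercube distributions of queries that repeat no variable within an atom. There the buckets are the common refinement of the hash partitions.

### 5.1 A cut formula

Both $\mathrm{cc}$ and $\mu$ are invariant under query equivalence, so we let $Q$ be a minimal CQ. Let it have $k$ body atoms and $r$ variables. In this section, *the head counts as an atom*. For a set $X$ of atoms, $\partial X$ is the set of variables that occur both in $X$ and in an atom outside $X$. The set $X$ *splits* a set $T$ of atoms if it contains some, but not all, members of $T$.

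A map $\sigma$ from variables to buckets determines, for every body atom $A$, the set $P_\sigma(A)$ of nodes that store the corresponding facts. We call $\sigma$ a *typing* if all these sets are nonempty. A nonempty set $T$ of body atoms is *dispersed* under $\sigma$ if $\bigcap_{A\in T}P_\sigma(A)=\emptyset$. Such a set has at least two atoms.

**Definition 5.1.** Put $c_\sigma(X)=\prod_{x\in\partial X}|\sigma(x)|$ and
$$W(Q,P)=\max_{\sigma,T}\ \min_{X\text{ splits }T}c_\sigma(X).$$
The maximum ranges over typings $\sigma$ and sets $T$ dispersed under $\sigma$. If there are none, $W(Q,P)=0$.

**Theorem 5.2.** Let $Q$ be a minimal CQ. Let $P$ be a bucketed policy on any number of nodes, with $b$ buckets of at least $r$ values each. Then, for $W=W(Q,P)$,
$$W^{1-o(1)}\le\mathrm{cc}(Q,P)\le k\,b^r\,W,\qquad\text{and}\qquad\mu(Q,P)\ge W^{1-o(1)}.$$
Here $o(1)$ tends to zero as $W\to\infty$, at a rate depending only on $Q$. The upper bound takes at most $kp$ rounds.

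**Example 5.3.** Take one bucket of size $n$, and store $R(x,y)$ and $S(y,z)$ at different nodes. With head $H(x,y)$ we get $W=n$, the cost of a semijoin. With head $H(x,z)$ we get $W=n^2$. For the Boolean triangle query over three relations, $W=n^2$ even if each pair of relations is stored together, provided no node stores all three.

The protocol generalizes semijoin programs [6]. The lower bound needs a large family of valuations that is closed under recombination. The next lemma, proved in Appendix A, provides one.

**Lemma 5.4.** Let $T$ be a set of at least two body atoms. Let $\lambda\ge1$ and $e_x\ge0$ be integers such that $\sum_{x\in\partial X}e_x\ge\lambda$ whenever $X$ splits $T$. For large $n$, let $D_x$ be sets with $|D_x|\ge n^{e_x}$. Then there is a set $\mathcal V$ of at least $n^\lambda2^{-O(\sqrt{\log n})}$ valuations, each mapping every $x$ into $D_x$, such that:

- **(P1)** for each $A\in T$, the facts $V(A)$ with $V\in\mathcal V$ are pairwise distinct;
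- **(P2)** if a valuation agrees on each atom with some member of $\mathcal V$, then it belongs to $\mathcal V$.

The constants depend only on $Q$ and the $e_x$.

*Proof of Theorem 5.2.* (upper bound) Every satisfying valuation induces a typing. We handle the at most $b^r$ typings in parallel. Fix a typing $\sigma$. If the body is not dispersed, one node finds all answers of this typing without communication.

Otherwise, note that $\log c_\sigma$ is a weighted hypergraph cut function on the atoms. It is symmetric and submodular, so it has a Gomory–Hu tree [10, 11]. This is a tree on the $k+1$ atoms in which deleting any edge $AA'$ yields a cut of minimum value among all cuts separating $A$ from $A'$.

Delete the tree edges whose cuts have $c_\sigma\le W$. The body atoms of a remaining component are not dispersed. If they were, some $X$ with $c_\sigma(X)\le W$ would split them. This $X$ would separate the ends of an edge of the component, and that edge would have been deleted. We can therefore assign each component to a node that stores all facts for its body atoms under $\sigma$.

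Root the tree at the head. For a non-root component $C$, let $X_C$ consist of the atoms in and below $C$, so that $c_\sigma(X_C)\le W$. Consider the assignments that respect $\sigma$ and map $X_C$ into $I$, and let $S_C$ be the set of their restrictions to $\partial X_C$.

The node of $C$ can compute $S_C$ from its chunk and the sets $S_{C'}$ of the children $C'$. Indeed, variables of $X_{C'}$ outside $\partial X_{C'}$ occur nowhere else. It broadcasts $S_C$ as a vector of at most $W$ bits. The root node computes the answers in the same way. There are at most $k$ messages per typing. Grouping all messages by level and sender gives at most $kp$ rounds.

(lower bound) Let $\sigma$ and $T$ attain $W$. Choose pairwise disjoint sets $D_x\subseteq\sigma(x)$ of size $\lfloor|\sigma(x)|/r\rfloor\ge1$. Fix an integer $q>2r$ and put $n=\lfloor W^{1/q}\rfloor$. For large $W$ we have $n>r$.

Let $e_x$ be the largest integer in $[0,q]$ with $n^{e_x}\le|D_x|$. If $e_x<q$, then $|\sigma(x)|\le n^{e_x+2}$. Every $X$ that splits $T$ has $c_\sigma(X)\ge n^q$, and hence $\sum_{x\in\partial X}e_x\ge q-2r$. Lemma 5.4 gives a family $\mathcal V$ of size at least $W^{1-2r/q-o(1)}$. For fixed $q$ there are finitely many choices of $T$ and the $e_x$, so this estimate is uniform in $P$. As $q$ is arbitrary, we obtain $|\mathcal V|\ge W^{1-o(1)}$.

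The members of $\mathcal V$ are injective, hence minimal. We claim the following.

- **(∗)** If $I\subseteq\bigcup_{V\in\mathcal V}V(\mathit{body})$ and $Q(I)$ contains the head fact of a member of $\mathcal V$, then $I$ contains the body of a member of $\mathcal V$.

Let $U$ derive such a head fact on $I$, and let $\pi$ map each element of $D_x$ to $x$. Then $\alpha=\pi\circ U$ fixes the head and maps the body into itself. By minimality of $Q$, it maps the body onto itself, so it permutes the variables. The valuation $U'=U\circ\alpha^{-1}$ has the same head fact and body facts as $U$, and $\pi\circ U'$ is the identity. For a body atom $A$, we have $U'(A)=V(A')$ for some $V\in\mathcal V$ and some body atom $A'$. Applying $\pi$ gives $A=A'$. So $U'\in\mathcal V$ by (P2), which proves (∗).

Now choose nodes $\kappa_V$ and let $I=\bigcup_VV(\mathit{body})|\kappa_V$. For $A\in T$, the fact $V(A)$ lies in the body of no other member, by (P1) and the disjointness of the $D_x$. Thus $V(\mathit{body})\subseteq I$ would imply $\kappa_V\in\bigcap_{A\in T}P_\sigma(A)=\emptyset$. By (∗), $\mathcal V$ is fooling. Its members all have typing $\sigma$, so Lemma 3.5(c) gives the bound on $\mathrm{cc}$. ∎

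**Remark 5.5.** If $W$ is attained by a pair $T=\{A_1,A_2\}$, then also $\mathrm{rcc}(Q,P)\ge W^{1-o(1)}$. Given $Z_1,Z_2\subseteq\mathcal V$, include $V(A_j)$ for $V\in Z_j$, and include all facts $V(A)$ for body atoms $A\notin T$. One player simulates the nodes in $P_\sigma(A_1)$, and another simulates the rest. By (∗), they can decide whether $Z_1\cap Z_2\ne\emptyset$, so (D2) applies.

Such a pair exists for bucketed Hypercube distributions of queries without self-joins. There the sets $P_\sigma(A)$ are subcubes, and pairwise intersecting subcubes have a common point.

### 5.2 Transferability

Parallel-correctness *transfers* from $Q$ to $Q'$ if $Q'$ is parallel-correct under every policy under which $Q$ is [3]. Theorem 5.2 tells us how expensive $Q'$ can be on bucketed data that was distributed for $Q$.

Call a bucketed policy *$(b,n)$-uniform* if it has $b$ buckets of size $n$ and places every fact over $D$. We assume that $n$ is at least the number of variables of either query.

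**Corollary 5.6.** Let $Q$ and $Q'$ be minimal CQs over the same schema, and let $d\ge0$ be an integer. Consider the following condition, in which cuts are taken in $Q'$.

- **(T$_d$)** If $T$ is a set of at least two body atoms of $Q'$, and $|\partial X|>d$ for every $X$ that splits $T$, then $T\subseteq\theta(\mathit{body}_Q)$ for some map $\theta$ from the variables of $Q$ to those of $Q'$.

If (T$_d$) holds, then $\mathrm{cc}(Q',P)=O_{Q',b}(n^d)$ for every $(b,n)$-uniform policy $P$ under which $Q$ is parallel-correct. Otherwise, for some fixed $b$, there are such policies with $\mathrm{cc}(Q',P)\ge n^{d+1-o(1)}$.

*Proof.* Suppose (T$_d$) holds and $Q$ is parallel-correct under $P$. Every map from the variables of $Q$ to buckets is realized by an injective valuation. This valuation is minimal, so its body meets. Applying this to $\sigma\circ\theta$ shows that no set $T$ as in (T$_d$) is dispersed under any typing $\sigma$ of $Q'$. Hence $W(Q',P)\le n^d$.

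Conversely, let $T$ violate (T$_d$). Take one bucket for each variable of $Q'$. Replacing values by their buckets turns each fact into an atom, which we call its pattern. For each $\theta$, create a node that stores the facts with pattern in $\theta(\mathit{body}_Q)$. For each pattern, create a further node that stores only the facts with that pattern. Then every valuation of $Q$ meets, while $T$ is dispersed under the identity typing. Hence $W(Q',P)\ge n^{d+1}$.

In both cases, Theorem 5.2 completes the proof. ∎

## 6 Conclusions

The defect extends the criterion of [3] from zero communication to any amount of communication. For a fixed CQ and network, it determines the deterministic cost under every finite policy up to a factor $O(\log^2N)$. Broadcasting facts and taking the union of local results is optimal within that factor. For boundedly many large buckets, the exponent of the cost is given by a cut in the query.

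Three questions remain. First, for randomized protocols under general replication, our bounds are $\Omega(\sqrt\mu)$ and $O(\mu\log^2N)$. A linear randomized lower bound in (D1) would close this gap up to the logarithmic factor. Second, we have not made the local computation in Theorem 4.1 efficient. Third, we do not determine the cost when all nodes must send their messages simultaneously, or when the query is not monotone.

## References

[1] F. N. Afrati and J. D. Ullman. Optimizing joins in a map-reduce environment. *EDBT*, 2010.

[2] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[3] T. J. Ameloot, G. Geck, B. Ketsman, F. Neven, and T. Schwentick. Parallel-correctness and transferability for conjunctive queries. *PODS*, 2015. Statement numbers refer to the arXiv version.

[4] P. Beame, P. Koutris, and D. Suciu. Skew in parallel query processing. *PODS*, 2014.

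[5] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.

[6] P. A. Bernstein and D.-M. W. Chiu. Using semi-joins to solve relational queries. *J. ACM* 28, 1981.

[7] A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. *PODC*, 2014.

[8] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.

[9] G. Geck, B. Ketsman, F. Neven, and T. Schwentick. Parallel-correctness and containment for conjunctive queries with union and negation. *ICDT*, 2016.

[10] M. X. Goemans and V. S. Ramakrishnan. Minimizing submodular functions over families of sets. *Combinatorica* 15, 1995.

[11] R. E. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM* 9, 1961.

[12] V. Grolmusz and G. Tardos. A note on non-deterministic communication complexity with few witnesses. *Theory Comput. Syst.* 36, 2003.

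[13] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

[14] M. G. Karpovsky and V. D. Milman. Coordinate density of sets of vectors. *Discrete Math.* 24, 1978.

[15] B. Ketsman, F. Neven, and B. Vandevoort. Parallel-correctness and transferability for conjunctive queries under bag semantics. *ICDT*, 2018.

[16] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[17] P. Koutris, P. Beame, and D. Suciu. Worst-case optimal algorithms for parallel query processing. *ICDT*, 2016.

[18] M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra. Topology dependent bounds for FAQs. *PODS*, 2019.

[19] N. Linial, L. Lovász, and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica* 8, 1988.

[20] A. Rao and A. Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. *CCC*, 2015.

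[21] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[22] A. A. Sherstov. Communication lower bounds using directional derivatives. *J. ACM* 61, 2014.

[23] P. Vrana and M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Commun. Math. Phys.* 352, 2017.

[24] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 1991.

## Appendix A. Proofs for Section 5: Bucketed Distribution Policies

### A.1 Proof of Lemma 5.4

We construct a nonnegative quadratic form that is a sum of terms, each involving one atom, and whose zeros are determined by any atom of $T$. Vrana and Christandl [23] use such forms, in the language of tensors, when $T$ consists of all parties. They also treat the case of two parties. To handle an arbitrary $T$, we use a variant of the rubber-band representation of [19]. The last step is Behrend's method [5].

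**Disjoint paths.** Replace each variable $x$ by $e_x$ *units*. Let $U_A$ be the set of units of the variables of atom $A$. Let $G$ be the graph on the units that is the union of the cliques on the sets $U_A$. Fix $A_0\in T$.

For every $A\in T$, there are $\lambda$ vertex-disjoint paths in $G$ from $U_{A_0}$ to $U_A$. To see this for $A\ne A_0$, let $S$ meet all such paths. Let $C$ be the set of units reachable from $U_{A_0}\setminus S$ in $G-S$. Let $X$ consist of $A_0$ and all atoms with a unit in $C$. Then $A\notin X$, so $X$ splits $T$.

All units of atoms in $X$ lie in $C\cup S$, and no atom outside $X$ has a unit in $C$. So $S$ contains all units of $\partial X$, and $|S|\ge\lambda$. Menger's theorem gives the paths. In particular, $|U_{A_0}|\ge\lambda$, so for $A=A_0$ we can take paths of length zero.

**A subspace.** Consider pairs $(\Gamma,E)$ of real matrices of the following form.

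- $\Gamma$ is symmetric, is indexed by the units, and vanishes on distinct nonadjacent units.
- $E$ has one row per unit and $\lambda$ columns, and its rows outside $U_{A_0}$ are zero.

We claim that there is a rational pair, with $\Gamma$ positive definite, such that the rows $U_A$ of $K=\Gamma^{-1}E$ have rank $\lambda$ for every $A\in T$.

For a single $A$, let $\Gamma$ be the identity plus the Laplacian of the union of its $\lambda$ paths. Let the columns of $E$ be the indicator vectors of their starting points. Each path gives a positive definite tridiagonal block of $\Gamma$. The entry of the inverse block that links the two ends of the path is, up to sign, the product of the superdiagonal entries divided by the determinant. It is therefore nonzero. So the rows of $K$ at the endpoints form a nonsingular diagonal matrix.

It follows that the corresponding minor of $\operatorname{adj}(\Gamma)E$ is a nonzero polynomial in the free entries of $(\Gamma,E)$. The product of these polynomials over $A\in T$ is also nonzero. Positive definiteness defines a nonempty open set, so this set contains a rational point at which the product does not vanish. This proves the claim.

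**A local quadratic form.** Both $K$ and $E$ have rank $\lambda$. Define
$$\varphi(z)=\min_{y\in\mathbb R^\lambda}(z-Ky)^{\mathsf T}\Gamma(z-Ky)=z^{\mathsf T}\Gamma z-z^{\mathsf T}E\,(E^{\mathsf T}\Gamma^{-1}E)^{-1}E^{\mathsf T}z.$$
The first expression shows that $\varphi\ge0$, with equality exactly on the column space of $K$. In the second expression, each monomial of $z^{\mathsf T}\Gamma z$ uses only units of one atom, and the subtracted term uses only units of $A_0$.

After scaling $\varphi$, we can thus write $\varphi=\sum_A\varphi_A$, where $\varphi_A$ is an integer quadratic form in the coordinates $U_A$. We also scale $K$ to an integer matrix, which preserves its column space. Let $\gamma\ge1$ be the largest sum of absolute values in a row of $K$.

**The valuations.** Put $t=\lfloor\sqrt{\log_2n}\rfloor$ and $h=\lfloor n^{1/t}/(3\gamma)\rfloor$. For large $n$, we have $h\ge n^{1/t}/(6\gamma)$ and $(2\gamma h+1)^t\le n$.

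We can therefore identify a subset of $D_x$ with the integer $e_x\times t$ matrices with entries in $[-\gamma h,\gamma h]$. If $e_x=0$, this subset has one element. A valuation into these subsets is a matrix with one row per unit and with columns $z_1,\dots,z_t$. Its *signature* is the tuple
$$\Big(\sum_{j=1}^t\varphi_A(z_j)\Big)_A.$$
There are at most $(O(th^2))^{k+1}=2^{O(\sqrt{\log n})}$ signatures.

Choosing $z_j=Ky_j$ with $y_j\in\{1,\dots,h\}^\lambda$ gives $h^{\lambda t}\ge n^\lambda2^{-O(\sqrt{\log n})}$ distinct valuations. Take a most frequent signature among them. Its components sum to zero. Let $\mathcal V$ consist of *all* valuations into the chosen subsets that have this signature. Then $|\mathcal V|\ge n^\lambda2^{-O(\sqrt{\log n})}$.

The component of the signature at $A$ depends only on the values of the variables of $A$. This gives (P2).

Every member of $\mathcal V$ satisfies $\sum_j\varphi(z_j)=0$. Since $\varphi\ge0$, each $z_j$ lies in the column space of $K$. For $A\in T$, the rows $U_A$ of $K$ have rank $\lambda$, so $z_j$ is determined by its coordinates in $U_A$. Thus $V(A)$ determines $V$, which gives (P1). ∎
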